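# A Short Uniform-PAC Analysis for Finite-Horizon Turn-based Stochastic Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Players who learn an unknown game should rarely play far from equilibrium. Li et al. state a Uniform-PAC guarantee of this kind for their algorithm UBVP in $N$-player finite-horizon turn-based stochastic games (FTSG). Their bound is the smaller of two branches, whose leading terms are quadratic and linear in the number of states. This theorem cannot be proved as stated, because it fails on a game with three states. We prove a corrected theorem using three concentration events, one recursion and one integral. After two changes to UBVP, it gives the first branch in every game. With the original bonus, it gives both branches on the episodes that satisfy the concentration property Li et al. require. We also show that neither change can be omitted, and that no count bonus restores the second branch in general.

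## KEYWORDS

Stochastic Games; Reinforcement Learning; Uniform-PAC

## 1 INTRODUCTION

When several players act in an unknown environment, they must gather information while trying to play a Nash Equilibrium (NE). A Uniform-PAC guarantee [3] measures the price of doing both. It bounds, for all $\epsilon>0$ at once, the number $L^\epsilon$ of episodes in which the players do not use an $\epsilon$-NE.

For Markov Decision Processes (MDP), optimistic algorithms have such guarantees [3, 4]. Li et al. [8] carry optimism over to FTSGs with *Upper Bounding the Values for Players* (UBVP). Their main result, Theorem 6.1 of [8], considers $N$ players, $S$ states, $A$ actions and horizon $H$. It asserts that with probability at least $1-\delta$,

$$L^\epsilon=\tilde O\left(\frac{H^4SA}{\epsilon^2}\min\{S,\;N+\epsilon(N+S^2A)\}\right), \tag{1}$$

where $\tilde O$ hides factors polylogarithmic in $N,H,S,A,1/\delta,1/\epsilon$.

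Games pose a difficulty that MDPs do not. The quantity a player must upper bound is its best response value, which moves with the policies of the others. An old upper bound can therefore become invalid, and the target can be correlated with the samples used to estimate it. We show that **either effect makes (1) false**. Our theorem thus necessarily falls short of the printed statement.

In this work, we delete the minimum over past $Q$ values from UBVP and obtain two results from one short argument.

- With the original bonus, only $\tilde O(H^4SA/\epsilon^2+H^3S^2A/\epsilon)$ episodes satisfy the inequality in Property 1 of [8] without using an $\epsilon$-NE. This is within both branches of (1).
- With a bonus enlarged by a factor $\tilde O(\sqrt S)$, every game has $L^\epsilon=\tilde O(H^4S^2A/\epsilon^2)$. This equals (1) for all $\epsilon\ge 1/(SA)$. A lower bound shows that no count bonus improves the order $S^2A/\epsilon^2$ for all games and all $\epsilon$.

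Section 2 discusses earlier work and Section 3 fixes notation. Section 4 gives the counterexamples. Sections 5 and 6 contain the whole proof of the upper bound and can be read without Section 4. We end with a discussion.

## 2 RELATED WORK

**Markov Decision Processes.** Dann et al. [3] introduce Uniform-PAC and prove the one-player form of (1). We borrow their iterated-logarithm bonus and their comparison of visit counts with visit probabilities. The recursion with factor $1+1/H$ comes from Azar et al. [1], and the union bound over sets of states from Weissman et al. [13]. For one player, Dann et al. [4] and Lee and Oh [7] obtain a better dependence on $H$ through variance arguments. The latter also use time-uniform inequalities like our (6), but their PAC algorithm takes $\epsilon$ as input.

**Counting bad episodes.** He et al. [5] obtain Uniform-PAC bounds by summing regret over the bad episodes at each dyadic accuracy. We use the clipping idea of Simchowitz and Jamieson [11], a form of which Zhang et al. [14] apply to sample complexity. Writing the clipped error as an integral reduces our counting step to one display.

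**Stochastic games.** The algorithm and the induction for optimism are due to Li et al. [8]. Their proof uses six families of failure events, defines nice and friendly episodes, and imports Lemmas E.2, E.3 and E.8 of [3]. Ours uses neither those episode classes nor those lemmas, and treats both branches together. Bonuses of order $\sqrt{S/n}$ appear in Bai and Jin [2]. Liu et al. [9] find an $\epsilon$-equilibrium of a general-sum Markov game in $\tilde O(H^4S^2\prod_iA_i/\epsilon^2)$ episodes. Their guarantee concerns an output policy and does not bound $L^\epsilon$.

## 3 PROBLEM FORMULATION

### 3.1 Finite-horizon Turn-based Stochastic games

Each of the $S$ states in $\mathcal S$ belongs to one of $N$ players, who chooses among at most $A$ actions there. An episode starts at $s_1$ and lasts $H$ steps. We write $x=(s,a,h)$ for a state-action-depth triple. Playing $x$ yields a reward vector in $[0,1]^N$ with mean $r(x)$ and a next state with law $P(x)$. As usual, we attach an i.i.d. sequence of outcomes to each triple, and the $n$th visit reveals the $n$th outcome.

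A policy tuple $\pi$ assigns an action $\pi(s,h)$ to each state and depth. The expected reward of player $i$ from $(s,h)$ onward is $V^\pi_{i,h}(s)$. All value functions vanish at depth $H+1$.

### 3.2 Nash Equilibrium and performance measurement

Let $\pi^k$ be the tuple used in episode $k$. The best response value and the best response distance of player $i$ are

$$V^{*,k}_{i,h}(s)=\max_{\pi_i}V^{(\pi_i,\pi^k_{-i})}_{i,h}(s),\qquad Bsd_i(\pi^k)=V^{*,k}_{i,1}(s_1)-V^{\pi^k}_{i,1}(s_1).$$

The tuple is an $\epsilon$-NE if $Bsd_i(\pi^k)\le\epsilon$ for all $i$, and $L^\epsilon$ counts the episodes in which it is not. Since $Bsd_i\le H$, we assume $\epsilon\le H$.

### 3.3 UBVP procedure

Let $n^k(x)$, $\bar r^k(x)$ and $\bar P^k(x)$ be the visit count and the empirical estimates before episode $k$. For $h=H,\dots,1$, compute

$$Q^k_i(x)=\min\left\{H,\ \bar r^k_i(x)+\bar P^k(x)^\top V^k_{i,h+1}+b(n^k(x))\right\}, \tag{2}$$

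with $Q^k_i(x)=H$ if $n^k(x)=0$. The owner of $s$ chooses $\pi^k(s,h)$ to maximize its own $Q$ value. Every player then sets $V^k_{i,h}(s)=Q^k_i(s,\pi^k(s,h),h)$. For a parameter $\beta\ge2$, the bonus is

$$b(n)=(H+1)\sqrt{\ell(n)/n},\qquad \ell(n)=\beta+2\ln\ln\max\{e,n\}, \tag{3}$$

with $b(0)=\infty$.

The algorithm of [8] uses $\beta_0=\ln((24N+30)SA/\delta)$. It also includes $Q_i^{k-1}(x)$ in the minimum in (2), which we call the *running minimum*. Our two changes are to delete this term and to increase $\beta$.

## 4 OBSTACLES TO EXPLORATION IN FTSG

In this section, ties are broken by a fixed order on actions. A *count bonus* is any positive function $b(n)$ that strictly decreases to $0$. The bonus (3) is an example.

Our games share one component. A *switch* is a state of player 2 at depth $H$ with two actions. Both pay player 2 nothing, and they pay player 1 rewards $0$ and $1$ respectively. Player 2 values an action played $n$ times at $\min\{H,b(n)\}$. It thus plays each action until its bonus falls below $H$, and from then on its prescribed action flips after every visit. The switch *shows* the reward that this action pays player 1. A *sink* is a switch with all rewards replaced by zero. Rewards not mentioned below are zero.

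### 4.1 The running minimum

**Proposition 4.1.** *There is a game with $N=A=H=2$ and $S=3$ in which UBVP with the running minimum and any count bonus has $L^\epsilon=\infty$ almost surely for all $\epsilon<1/4$.*

*Proof.* Player 1 owns $s_1$, and the other states are a switch and a sink. Action *in* leads to the switch. Action *out* pays player 1 a reward of $1/4$ and leads to the switch or the sink with equal probability. The switch is visited infinitely often, so it shows each value infinitely often and both its bonuses tend to $0$.

Suppose *in* is played infinitely often. Then $Q_1^k(\textit{in})<1/4$ in some late episode in which the switch shows $0$. The running minimum preserves this inequality, while $Q^k_1(\textit{out})\ge1/4$ always. So *in* is never played again, a contradiction.

Hence all late episodes use *out*. Whenever the switch shows $1$, player 1 expects $3/4$ and could obtain $1$. □

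This refutes Theorem 6.1 of [8]. The proof of Lemma 5.2 there overlooks the term $Q^{k-1}$. **From now on, UBVP means (2), without the running minimum.**

### 4.2 The size of the bonus

Lemma B.1 of [8] treats $V^{*,k}_{i,h+1}$ as independent of the transitions sampled at depth $h$. However, those transitions decide which switches flip.

**Proposition 4.2.** *For every $\delta\in(0,1)$, there are a game with $N=A=2$, $H=3$ and an $\epsilon>0$ such that UBVP with $\beta=\beta_0$ has $L^\epsilon=\infty$ with probability at least $0.7$.*

The same effect rules out the second branch of (1) for every count bonus.

**Proposition 4.3.** *Let $M\ge2$ and $\epsilon=M^{-3}$. There is a game with $N=2$, $H=3$, $S=2M+1$ and $A=M$ in which UBVP with any count bonus has*

$$L^\epsilon\ge\frac{(M^2-1)M}{1024\,\epsilon^2}$$

*with probability at least $1-M^9e^{-M/128}$.*

For these parameters, (1) is only $\tilde O(M^2/\epsilon^2)$. The proofs are in Appendices A and B.

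## 5 ANALYSIS FOR UBVP

We now use the bonus (3) and allow any tie-breaking rule. We state the property required in [8] one episode at a time.

**Definition 1.** *Episode $k$ is **accurate** if, for every player $i$ and every $x=(s,a,h)$ with $n^k(x)\ge1$,*

$$\left|(\bar r^k_i-r_i)(x)+(\bar P^k-P)(x)^\top V^{*,k}_{i,h+1}\right|\le b(n^k(x)). \tag{4}$$

### 5.1 Three concentration events

The upper bound uses only two outside results.

- *Ville's inequality* [12]. A nonnegative supermartingale started at $1$ ever reaches $u$ with probability at most $1/u$.
- *Hoeffding's maximal inequality* [6]. If $Z_n$ are the centered partial sums of i.i.d. variables in $[0,B]$, then $\mathbb P(\max_{n\le m}|Z_n|\ge u)\le2e^{-2u^2/(mB^2)}$.

**Lemma 5.1.** *Suppose each $P(x)$ is supported on at most $\Gamma$ states and $\beta\ge\Gamma+\ln(16NSAH/\delta)$. Then all episodes are accurate with probability at least $1-\delta/2$.*

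*Proof.* We prove (4) with every $f\in[0,H]^{\mathcal S}$ in place of $V^{*,k}_{i,h+1}$. By convexity, it suffices to check the at most $2^\Gamma$ functions from the support of $P(x)$ to $\{0,H\}$.

Fix $i$, $x$ and such an $f$. The reward plus $f$ of the next state lies in $[0,H+1]$. By Hoeffding's maximal inequality, a violation at some count in $[2^j,2^{j+1})$ has probability at most

$$2e^{-\ell(2^j)}=2e^{-\beta}\max\{1,j\ln2\}^{-2}.$$

These terms sum over $j\ge0$ to at most $8e^{-\beta}$. A union bound over $i,x,f$ finishes the proof. □

Let $w^k(x)$ be the probability that $\pi^k$ visits $x$, so that $\sum_xw^k(x)=H$. Put $\Lambda=S+\ln(4SAH/\delta)$.

**Lemma 5.2.** *With probability at least $1-\delta/2$, every triple $x$ satisfies*

$$\sum_{k:\,n^k(x)<m}w^k(x)\le2(m+\Lambda)\qquad\text{for all integers } m\ge1, \tag{5}$$

*and, whenever $n^k(x)\ge1$,*

$$\bar P^k(x)^\top f\le\Big(1+\frac1H\Big)P(x)^\top f+\frac{H^2\Lambda}{n^k(x)}\qquad\text{for all } f\in[0,H]^{\mathcal S}. \tag{6}$$

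*Proof.* Let $I_1,I_2,\dots$ be indicators with conditional means $p_1,p_2,\dots$ given the past, and fix a real $\theta$. The conditional mean of $e^{\theta I_j}$ is at most $\exp((e^\theta-1)p_j)$. So by Ville's inequality, except with probability $e^{-\Lambda}$,

$$\theta\sum_{j\le n}I_j\le(e^\theta-1)\sum_{j\le n}p_j+\Lambda\qquad\text{for all }n.$$

For (5), take $\theta=-1$ and let $I_j$ indicate that episode $j$ visits $x$. The episodes with $n^k(x)<m$ form an initial segment containing at most $m$ visits, and $1-e^{-1}\ge1/2$.

For (6), take $\theta=1/H$ and let $I_j$ indicate that the $j$th transition from $x$ lands in a set $U\subseteq\mathcal S$. Since $e^\theta-1\le\theta+\theta^2$, we get (6) for $f=H\mathbf 1_U$. Every other $f$ is a convex combination of these.

The total failure probability is at most $SAH(1+2^S)e^{-\Lambda}\le\delta/2$. □

### 5.2 The error of one episode

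Define $g(0)=H$ and $g(n)=\min\{H,\ 2b(n)+H^2\Lambda/n\}$ for $n\ge1$.

**Lemma 5.3.** *If (6) holds and episode $k$ is accurate, then*

$$\max_iBsd_i(\pi^k)\le e\sum_xw^k(x)\,g(n^k(x)).$$

*Proof.* Fix $i$ and drop the indices $i,k$. Suppose $V_{h+1}\ge V^*_{h+1}$. Then (4) gives $Q(x)\ge r(x)+P(x)^\top V^*_{h+1}$ for every $x$ at depth $h$. This includes the case $Q(x)=H$, since the right side is at most $H$.

At a state of player $i$, maximize both sides over actions. At any other state, evaluate both at $\pi(s,h)$. In either case we get $V_h(s)\ge V_h^*(s)$. By backward induction, $0\le V^\pi\le V^*\le V\le H$.

Let $D_h=V_h-V^\pi_h$, $x=(s,\pi(s,h),h)$ and $n=n(x)\ge1$. Omitting the argument $x$,

$$\begin{aligned}
D_h(s)&\le b(n)+\big[\bar r-r+(\bar P-P)^\top V^*_{h+1}\big]+\bar P^\top(V_{h+1}-V^*_{h+1})+P^\top(V^*_{h+1}-V^\pi_{h+1})\\
&\le2b(n)+H^2\Lambda/n+(1+1/H)\,P^\top D_{h+1}.
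\end{aligned}$$

The second line uses (4), and (6) with $f=V_{h+1}-V^*_{h+1}$. Since also $0\le D\le H$, for every $n\ge0$ we have

$$D_h(s)\le g(n)+(1+1/H)\,P^\top D_{h+1}.$$

Unroll this from $s_1$, and use $(1+1/H)^H\le e$ and $Bsd_i(\pi)\le D_1(s_1)$. □

The bound is the same for all players, so no sum over players is needed.

## 6 A UNIFORM-PAC BOUND FOR UBVP

### 6.1 The bound

**Theorem 6.1.** *(Corrected Uniform-PAC bound) Run (2) with the bonus (3). Let $\delta\in(0,1)$ and write $\lambda=\ln(2eH^2/\epsilon)$.*

*(a) With probability at least $1-\delta/2$, for all $\epsilon\in(0,H]$, the number of accurate episodes that do not use an $\epsilon$-NE is*

$$O\left(\frac{H^4SA\,(\beta+\ln\lambda)}{\epsilon^2}+\frac{H^3SA\,\Lambda\lambda}{\epsilon}\right). \tag{7}$$

*(b) Suppose each $P(x)$ is supported on at most $\Gamma$ states and $\beta=\Gamma+\ln(16NSAH/\delta)$. With probability at least $1-\delta$, for all $\epsilon\in(0,H]$,*

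$$L^\epsilon=\tilde O\left(\frac{H^4SA}{\epsilon^2}\Big(\Gamma+\frac{\epsilon S}{H}\Big)\right).$$

The choice $\Gamma=S$ is valid in every game and gives the first branch of (1). To compare with both branches, note that

$$1+\epsilon S/H\le2\min\{S,\ N+\epsilon(N+S^2A)\}.$$

Thus part (a) with $\beta=\beta_0$ gives all of (1) on accurate episodes, with only logarithmic dependence on $N$. Part (b) gives all of (1) for $L^\epsilon$ itself whenever a bound $\Gamma\le\min\{S,\tilde O(N)\}$ is known. This includes all games with deterministic transitions.

### 6.2 Proof of Theorem 6.1

Work on the event of Lemma 5.2, which does not depend on $\epsilon$. Put $\eta=\epsilon/(2eH)$, so that $\lambda=\ln(H/\eta)$. For $t\in[\eta,H]$, let $m(t)$ be the least positive integer such that $g(n)\le t$ for all $n\ge m(t)$.

If $n\ge1$ and $g(n)>t$, then either $n<2H^2\Lambda/t$, or $n<c\,\ell(n)$ with $c=64H^2/t^2$. In the second case, $\ell(n)\le2\beta\sqrt n$ gives $n<(2c\beta)^2$. Since $\ln c=O(\lambda)$, it follows that $\ell(n)=O(\beta+\ln\lambda)$. Therefore

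$$m(t)+\Lambda=O\left(\frac{H^2(\beta+\ln\lambda)}{t^2}+\frac{H^2\Lambda}{t}\right). \tag{8}$$

Let $K\le\infty$ be the number of episodes counted in (a). By Lemma 5.3, each has $\sum_xw^k(x)g(n^k(x))>2H\eta$, while $\sum_xw^k(x)=H$. Writing $z_+=\max\{z,0\}$ and using (5) in the last step,

$$\begin{aligned}
KH\eta&\le\sum_{k,x}w^k(x)\big(g(n^k(x))-\eta\big)_+\\
&=\int_\eta^H\sum_x\ \sum_{k:\,g(n^k(x))>t}w^k(x)\,dt\\
&\le2SAH\int_\eta^H\big(m(t)+\Lambda\big)\,dt.
\end{aligned}$$

By (8), the last integral is $O(H^2(\beta+\ln\lambda)/\eta+H^2\Lambda\lambda)$. Dividing by $H\eta$ gives (7). Part (b) follows from (a) and Lemma 5.1. □

## 7 DISCUSSION

**Why the proof is short:** The analysis in [3, 8] sets aside episodes in which a likely triple has had too few chances to be visited. Inequality (5) bounds the total visit probability spent below each count, so those episodes need no separate treatment. Inequality (6) absorbs the correction term into the recursion, which removes the need for friendly episodes.

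**What remains open:** Propositions 4.2 and 4.3 concern UBVP with count bonuses and fixed tie-breaking. We do not know whether a different algorithm attains the second branch of (1) in every FTSG. We do not address the regret theorem of [8].

## 8 CONCLUSIONS

The Uniform-PAC theorem stated for UBVP fails because best response values move with the data. Without the running minimum and with a larger bonus, UBVP has sample complexity $\tilde O(H^4S^2A/\epsilon^2)$, and no count bonus improves the order $S^2A/\epsilon^2$ in general. The same short proof gives the full two-branch bound for the original bonus on accurate episodes.

## A PROOF OF PROPOSITION 4.2

### A.1 The game

The states are $s_1$, the depth-two states $z,u_1,\dots,u_M$, switches $y_1,\dots,y_M$ and a sink. Player 1 owns only $z$.

- From $s_1$, either action leads to $z$ with probability $p$ and otherwise to a uniformly random $u_j$.
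- At $u_j$, action *in* leads to $y_j$. Action *out* pays player 2 a reward of $1/4$ and leads to the sink.
- At $z$, action *in* leads to a uniformly random switch. Action *out* pays player 1 a reward of $1/2$ and leads to the sink.

Let $n_0$ be the least $n$ with $b(n)\le1/4$. For $\beta=\beta_0$ we have $n_0=O(\ln(2M/\delta))$, so we can fix $M\ge10n_0^2$. We choose $p$ and the order of the rewards at the switches below.

### A.2 Setting the switches

First take $p=0$. After $t$ plays of *in* at $u_j$, player 2 values this action at

$$q(t)=\min\{3,\ b(t)+V_{2,3}(y_j)\}.$$

This sequence is deterministic, independent of $j$, nonincreasing, and tends to $0$. Let $t_0$ be the first $t$ with $q(t)\le1/4$.

The $Q$ value of *out* always exceeds $1/4$, and tends to $1/4$ if *out* is played infinitely often. Hence, almost surely, *in* is played exactly $t_0$ times at each $u_j$. Choose $T$ so that all these plays occur within $T$ episodes with probability at least $0.9$.

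Now set $p=1/(10T)$. With probability at least $0.8$, the first $T$ episodes avoid $z$ and complete all these plays. Further visits to $y_j$ can only lower $V_{2,3}(y_j)$, so no $u_j$ uses *in* again. From then on, every switch has both bonuses at most $1/4$ and flips at each visit.

Player 2's choices in this phase do not depend on player 1's rewards. We may therefore assign those rewards so that each switch shows $1$ after $t_0$ visits.

### A.3 Misleading player 1

With probability at least $1-n_0^2/M\ge0.9$, the first $n_0$ outcomes of *in* at $z$ are distinct. Suppose this event and the one above both hold, which has probability at least $0.7$.

If *in* has been played $n_0$ times at $z$, each sampled switch has flipped once and shows $0$. Then

$$Q_1(z,\textit{in},2)\le\tfrac14+b(n_0)\le\tfrac12<Q_1(z,\textit{out},2).$$

No switch is visited again, so this inequality persists. Thus *in* is played at most $n_0$ times at $z$, and after episode $T$ at least $0.9M$ switches always show $1$.

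Since $z$ is visited infinitely often, infinitely many episodes prescribe *out* there. Each such episode after $T$ has $Bsd_1\ge p(0.9-0.5)$. Hence $L^\epsilon=\infty$ for $\epsilon<0.4p$. □

## B PROOF OF PROPOSITION 4.3

### B.1 The game

Player 1 owns $s_1$ and $u_1,\dots,u_M$, and there are $M$ switches. Action $j$ at $s_1$ leads to $u_j$. Each of the $M$ actions at $u_j$ leads to a switch drawn from the uniform law $P$. The pair $(u_1,1)$ pays player 1 a reward of $2\epsilon$.

Call the other $M^2-1$ pairs $(u_j,a)$ *bad*. An episode fails to use an $\epsilon$-NE exactly when it plays a bad pair. So $L^\epsilon$ is the total number of plays of bad pairs, and we may assume it is finite.

### B.2 When a bad pair can be abandoned

Let $v_k\in\{0,1\}^M$ list the values shown in episode $k$. Eventually each episode flips one uniformly random coordinate. Thus, almost surely, $v_k$ equals each point of $\{0,1\}^M$ infinitely often. Also $V^k_{1,3}=v_k+o(1)$ on the switches as $k\to\infty$.

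All late episodes play $(u_1,1)$. By greediness and the law of large numbers, every bad pair satisfies

$$Q^k_1(u_j,a,2)\le Q^k_1(s_1,j,1)\le Q^k_1(s_1,1,1)=2\epsilon+P^\top v_k+o(1).$$

The right side is eventually below $H=3$. So the pair has a final count $n\ge1$, and the left side is at least $\bar P_n^\top v_k$, where $\bar P_n$ is the empirical law of its first $n$ transitions. It follows that $(\bar P_n-P)^\top v\le2\epsilon$ for every $v\in\{0,1\}^M$, that is,

$$\|\bar P_n-P\|_1\le4\epsilon. \tag{9}$$

### B.3 The number of samples this requires

If $n\le M/2$, at least half the switches are unsampled, so $\|\bar P_n-P\|_1\ge1$ and (9) fails.

Let $n>M/2$, and let $Z$ be a centered binomial variable with parameters $n$ and $1/M$. Its variance satisfies $\sigma^2\ge n/(2M)\ge1/4$, so $\mathbb EZ^4\le3\sigma^4+\sigma^2\le7\sigma^4$. Hölder's inequality gives $\mathbb E|Z|\ge\sigma^3/(\mathbb EZ^4)^{1/2}\ge\sigma/\sqrt7$. Hence

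$$\mathbb E\|\bar P_n-P\|_1=\frac Mn\,\mathbb E|Z|\ge\frac14\sqrt{M/n}.$$

McDiarmid's inequality [10] concerns a function of $n$ independent variables that changes by at most $d$ when one variable changes. Such a function falls at least $u$ below its mean with probability at most $e^{-2u^2/(nd^2)}$. With $d=2/n$, we get

$$\|\bar P_n-P\|_1>\frac18\sqrt{M/n}$$

except with probability $e^{-M/128}$. This contradicts (9) whenever $n\le M/(1024\epsilon^2)$.

Take a union bound over the at most $M^7$ such values of $n$ and the fewer than $M^2$ bad pairs. Outside an event of probability $M^9e^{-M/128}$, either $L^\epsilon=\infty$ or every bad pair is played more than $M/(1024\epsilon^2)$ times. □
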